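# A learning bound for continuous-time recurrent neural networks that is independent of the number of derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous-time recurrent network with $n$ tanh neurons is fitted to the first $k$ output derivatives of an unknown system, observed for random inputs. Sontag's bound on the number of inputs needed for generalization grows like $\log k$. It is shown that this growth disappears when the network fits the data exactly: $O(n^6)$ inputs suffice for every $k$, including $k=\infty$. For inputs that start at zero, $O(n^3\log n)$ suffice, and the same quantity bounds the number of mistakes in on-line prediction. The cubic bounds are optimal up to logarithmic factors for every finite $k\ge 2^n$. The main tool is a Bézout theorem for polynomial differential equations in which neither the number of derivatives matched nor the dependence on time plays any role.

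*Keywords:* Recurrent neural networks; System identification; Computational learning theory; Bézout theorem

## 1. Introduction

We study single-input, single-output systems

$$\dot x=\sigma(Ax+Bu),\qquad y=Cx,\qquad x(0)=\xi, \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $B,\xi\in\mathbb R^n$, $C\in\mathbb R^{1\times n}$, and $\sigma=\tanh$ acts on each coordinate. With $\Sigma=(A,B,C)$, the pair $(\Sigma,\xi)$ is called a *net*, and $\mathcal S_n$ is the set of nets of dimension $n$. Logarithms are to base 2.

Sontag [21] proposed learning such nets from the first $k$ derivatives of the output at time zero. He proved that $O(n^6+n^3\log k)$ random experiments give reliable generalization, at fixed accuracy and confidence, for every distribution of the data and with no restriction on the weights. His estimate also underlies the risk bounds of Hanson, Raginsky and Sontag [11].

### 1.1. The learning problem

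The term $\log k$ arises because the $k$th output derivative is a polynomial of degree about $3k$ in the weights and initial activations. It makes the guarantee deteriorate as each experiment is recorded in more detail, and nothing is left when the whole Taylor series is recorded. This is so even for a net that fits the training data perfectly, a case singled out in [21]. We ask: *does a perfect fit to more derivatives really need more experiments before it can be trusted?*

One cannot simply discard the derivatives beyond some order depending on $n$. An input may vanish to any order, so the informative derivatives of an experiment can occur arbitrarily late.

For $1\le k\le\infty$, let

$$Y_{k,\Sigma,\xi}:\ \mu=(u^{(i)}(0))_{0\le i<k}\ \longmapsto\ (y^{(i)}(0))_{0\le i<k+1}$$

be the map induced by (1). Put $\mathcal Z_k=\mathbb R^k\times\mathbb R^{k+1}$, a space of pairs of sequences if $k=\infty$. Let $\mathcal Z$ be the disjoint union of the $\mathcal Z_k$, so that $k$ may vary between experiments. A net *fits* the data point $(\mu,\eta)\in\mathcal Z_k$ if $Y_{k,\Sigma,\xi}(\mu)=\eta$. If an input and its recorded output are analytic on $[0,T]$, a fit with $k=\infty$ means that the net reproduces the output on all of $[0,T]$.

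Given a Borel probability measure $P$ on $\mathcal Z$, let $\mathrm{Err}_{\Sigma,\xi}$ be the probability that the net does not fit a random data point. The loss used in [21], for finite $k$, is

$$\frac{\|Y_{k,\Sigma,\xi}(\mu)-\eta\|^2}{1+\|Y_{k,\Sigma,\xi}(\mu)-\eta\|^2}. \tag{2}$$

It vanishes exactly at a fit, and its expectation is at most $\mathrm{Err}_{\Sigma,\xi}$.

A *grid of size $M$* is a real arithmetic progression $G$ with $M$ terms, and $\mathcal Z_G$ is the set of data points with $\mu_0\in G$. This restricts only the initial value $u(0)$. The basic example is $G=\{0\}$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $n\ge2$, let $\varepsilon,\delta\in(0,1/2)$, and let $P$ be any Borel probability measure on $\mathcal Z$. Put $d=n^6$. If $P(\mathcal Z_G)=1$ for a grid $G$ of size $M$, one may instead put $d=n^3\log n+n\log M$. If*

$$s\ge\frac c\varepsilon\Big(d\log\frac1\varepsilon+\log\frac1\delta\Big),$$

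*then, with probability at least $1-\delta$ over $s$ independent data points, every net in $\mathcal S_n$ that fits all of them has $\mathrm{Err}_{\Sigma,\xi}\le\varepsilon$.*

On a grid, the inputs need not be random. In the on-line model of Littlestone [17], the plant is an unknown member of $\mathcal S_n$. In each round an adversary chooses $k$ and $\mu$, a predictor guesses $Y_{k,\Sigma,\xi}(\mu)$, and the true value is revealed. An incorrect guess is a *mistake*.

**Theorem 2.** *For each $n\ge2$ and each grid $G$ of size $M$, there is a deterministic predictor that makes $O(n^3\log n+n\log M)$ mistakes in total, for every plant in $\mathcal S_n$ and every sequence of inputs with $\mu_0\in G$.*

A net has only $n^2+3n$ parameters, but the exponent 3 cannot be lowered.

**Theorem 3.** *There are absolute constants $c'>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n^4\le k<\infty$, and put $\kappa=\min\{n,\log k\}$. Allow only plants in $\mathcal S_n$ and inputs $\mu\in\mathbb R^k$ with $\mu_0=0$.*

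*(a) Every deterministic predictor can be forced to make at least $c'n^2\kappa$ mistakes.*

*(b) Let $0<\varepsilon\le1/16$. Suppose that a procedure receives $s$ independent noise-free examples and, for every plant and input distribution, returns with probability at least $0.99$ a function $\mathbb R^k\to\mathbb R^{k+1}$ whose expected loss (2) is at most $\varepsilon$. Then $s\ge c'n^2\kappa/(\varepsilon\log\kappa)$.*

For inputs that start at zero, the picture is therefore as follows. The optimal number of mistakes has order $n^2\log k$ for $n^4\le k\le2^n$ (see Remark 7). It then saturates, and stays between constant multiples of $n^3$ and $n^3\log n$ for all larger finite $k$. The noise-free sample complexity likewise saturates at $n^{3+o(1)}$. Exactness is essential: Section 3.2 shows that no positive tolerance for the training loss (2) gives a bound independent of $k$.

There are several related results. For identification from noise-free data, $2r+1$ *generic* experiments suffice when an analytic system has $r$ parameters [22]; see also [19]. Here the distribution may be concentrated on degenerate experiments, and Theorem 3 shows that the parameter count then no longer gives the answer.

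Hrushovski and Pillay [14] and Binyamini [3] bound the number of exact solutions of algebraic differential equations, and Chase and Freitag [5] relate the model theory of such equations to on-line learning. These results correspond to $k=\infty$, whereas we need equations that hold only modulo $t^k$, uniformly in $k$. The multiplicity estimates of Gabrielov [9] and Binyamini [2] do concern finite orders of vanishing. They depend, however, on the degrees in all variables, and our data have degree about $k$ in $t$. We were led to expect uniformity by the theorem of Aschenbrenner, van den Dries and van der Hoeven [1] that definable families in the field of transseries have finite Vapnik–Chervonenkis (VC) dimension. That qualitative theorem is not used below.

## 2. Proofs of theorems

### 2.1. A Bézout bound for output derivatives

"Closed" will mean Zariski closed in a complex affine space. The degree of a closed set is the sum of the degrees of all its irreducible components. We use three facts from [13]:

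- $\deg(X\cap X')\le\deg X\deg X'$ (the Bézout inequality);
- $\deg(X\times X')=\deg X\deg X'$;
- $X$ is the common zero set of finitely many polynomials of degree at most $\deg X$.

We also use the *openness principle* [18, (3.10)]. If $\mathcal X$ is irreducible of dimension $N$, $f:\mathcal X\to\mathbb C^N$ is polynomial, and $x$ is isolated in $f^{-1}(f(x))$, then $f$ maps each Euclidean neighborhood of $x$ onto a neighborhood of $f(x)$.

Consider a system with state $z\in\mathbb C^m$ and parameter $\lambda\in\mathbb C^L$,

$$\dot z=F(t,\lambda,z),\qquad z(0)=z^0(\lambda), \tag{3}$$

with $z^0$ affine, together with a scalar function $h(t,\lambda,z)$. Assume that $F$ and $h$ are polynomial in $(\lambda,z)$, of degrees at most $e\ge1$ and $d_0\ge1$ respectively. Their coefficients are *arbitrary* formal power series in $t$. Put $d_i=d_0+i(e-1)$ and

$$V_k=\{\lambda:\ h(t,\lambda,z(t))\equiv0 \bmod t^k\},$$

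where $z(t)$ is the formal solution of (3). Let $V_\infty=\bigcap_kV_k$. These sets are closed. The degrees of their obvious defining equations can grow linearly in $k$, but the degrees of the sets themselves stay bounded.

**Theorem 4.** *Let $X\subseteq\mathbb C^L$ be closed and irreducible, let $r\ge1$, and let $1\le k\le\infty$. The components of $X\cap V_k$ of codimension $r$ in $X$ have total degree at most*

$$2^m\,d_0d_1\cdots d_{m+r-1}\,\deg X .$$

The idea is that near each isolated solution of the $k$ equations there is a solution of just $m+r$ perturbed equations of low degree, evaluated at a small nonzero time. The perturbation comes from a weighted form of deformation to the normal cone [8, Chapter 5].

**Proof.** *Step 1: reductions.* The decreasing sequence of closed sets $V_k$ stabilizes, so we may take $k$ finite. Dropping terms of order at least $k$ in $t$, we may assume that $F$ and $h$ are polynomial in $t$. Translating $z$ by $z^0(\lambda)$, we may assume $z^0=0$.

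We may also assume $r\le\dim X$. A generic affine subspace of codimension $\dim X-r$ cuts $X$ in a set of pure dimension $r$ and degree at most $\deg X$. It cuts each component $Z$ under consideration in $\deg Z$ points, none of which lies on another component of $X\cap V_k$. It therefore suffices to assume $\dim X=r$ and to bound the number of isolated points of $X\cap V_k$. Put $N=m+r$.

*Step 2: a degeneration.* Let $z(t,\lambda,w)$ be the formal solution with arbitrary initial state $w$. Its coefficients are polynomials in $(\lambda,w)$. Let $\Phi(t,\lambda,w)=w+O(t)$ be its truncation modulo $t^k$, and write

$$h(t,\lambda,z(t,\lambda,w))=\sum_{j\ge0}p_j(\lambda,w)t^j .$$

Thus $V_k$ is defined by $p_j(\lambda,0)=0$ for $0\le j<k$. Define

$$h_0=h,\qquad h_{i+1}=t\Big(\frac{\partial h_i}{\partial t}+F\cdot\frac{\partial h_i}{\partial z}\Big).$$

The degree of $h_i$ in $(\lambda,z)$ is at most $d_i$. Along solutions the recursion applies $t\,d/dt$. Hence, with $0^0=1$,

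$$h_i(t,\lambda,\Phi(t,\lambda,w))\equiv\sum_{j<k}j^ip_j(\lambda,w)t^j \pmod{t^k}. \tag{4}$$

Let $\mathcal X$ be the closure of the set of points $(\tau,\lambda,v,a)\in\mathbb C\times X\times\mathbb C^m\times\mathbb C^k$ with $\tau\ne0$ and

$$p_j(\lambda,\tau v)=\tau^{2k-1-2j}a_j,\qquad 0\le j<k. \tag{5}$$

That set is a graph over $\mathbb C^*\times X\times\mathbb C^m$, so $\mathcal X$ is irreducible of dimension $N+1$. By the principal ideal theorem, every component of $\mathcal X_0=\mathcal X\cap\{\tau=0\}$ has dimension $N$. All exponents in (5) are positive, so $\lambda\in X\cap V_k$ at every point of $\mathcal X_0$.

Put $g_i=\sum_{j<k}j^ia_j$. The vector $\Psi=\tau^{-1}\Phi(\tau^2,\lambda,\tau v)$ is polynomial, and $\Psi\equiv v \bmod\tau$. By (4) and (5), there are polynomials $\Gamma_i\equiv g_i \bmod\tau$ such that

$$h_i(\tau^2,\lambda,\tau\Psi)=\tau^{2k-1}\Gamma_i\quad\text{on }\mathcal X. \tag{6}$$

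*Step 3: the first few $g_i$ suffice.* Let $\lambda^*$ be an isolated point of $X\cap V_k$. The point $(\tau,\lambda^*,0,0)$ lies in $\mathcal X$ for all $\tau\ne0$, hence also for $\tau=0$. Choose a component $\mathcal C$ of $\mathcal X_0$ through $(0,\lambda^*,0,0)$. Its projection to $X\cap V_k$ is irreducible and contains $\lambda^*$, so $\lambda=\lambda^*$ throughout $\mathcal C$. The function field $\mathbb K$ of $\mathcal C$, which has transcendence degree $N$, is thus generated by the $v_i$ and the $a_j$.

The connected group $\mathbb C^*$ acts on $\mathcal X$ by

$$\theta\cdot(\tau,\lambda,v,(a_j))=(\theta^{-1}\tau,\ \lambda,\ \theta v,\ (\theta^{2k-1-2j}a_j)).$$

It preserves $\mathcal X_0$, and hence $\mathcal C$. Differentiating at $\theta=1$ gives a derivation $\partial$ of $\mathbb K$ with

$$\partial v_i=v_i,\qquad \partial g_i=(2k-1)g_i-2g_{i+1}. \tag{7}$$

Choose $I\subseteq\{1,\dots,m\}$ so that $v_I=(v_i)_{i\in I}$ is a transcendence basis of the subfield $\mathbb C(v)$. Let $q\ge0$ be the least index such that $g_q$ is algebraic over

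$$\mathbb K_0=\mathbb C(v_I,g_0,\dots,g_{q-1}),$$

and let $\mathbb K_1$ consist of the elements of $\mathbb K$ that are algebraic over $\mathbb K_0$.

By (7), $\partial\mathbb K_0\subseteq\mathbb K_1$. Differentiating minimal polynomials gives $\partial\mathbb K_1\subseteq\mathbb K_1$. By (7) again, $\mathbb K_1$ contains every $g_i$. Inverting a Vandermonde matrix shows that it contains every $a_j$. It also contains every $v_i$, so $\mathbb K_1=\mathbb K$. Consequently $v_I,g_0,\dots,g_{q-1}$ is a transcendence basis of $\mathbb K$, and $q=N-|I|$.

*Step 4: counting.* Fix $I$, and suppose that Step 3 assigns it to $J$ isolated points, with components $\mathcal C_1,\dots,\mathcal C_J$. Consider

$$f=(\tau,\Psi_I,\Gamma_0,\dots,\Gamma_{q-1}):\ \mathcal X\to\mathbb C^{N+1}.$$

On $\mathcal X_0$ this map equals $(0,v_I,g_0,\dots,g_{q-1})$, so it maps each $\mathcal C_i$ dominantly to $\{0\}\times\mathbb C^N$. Since $\dim\mathcal X_0=N$, for generic $\gamma\in\mathbb C^N$ the fiber $f^{-1}(0,\gamma)$ is finite and meets every $\mathcal C_i$. By the openness principle, $(0,\gamma)$ has a Euclidean neighborhood $U$ over which every fiber of $f$ contains $J$ points with distinct $\lambda$-coordinates.

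Define a map $\tilde f:\mathbb C^*\times X\times\mathbb C^m\to\mathbb C^{N+1}$ by

$$\tilde f(\tau,\lambda,z)=\big(\tau,\ \tau^{-1}z_I,\ (\tau^{1-2k}h_i(\tau^2,\lambda,z))_{i<q}\big).$$

Its domain has dimension $N+1$, so its generic fiber is finite. Pick a point of $U$ with $\tau\ne0$ over which the fiber of $\tilde f$ is finite. By (6), $f=\tilde f(\tau,\lambda,\tau\Psi)$ when $\tau\neq0$, so this fiber has at least $J$ points.

On the other hand, $\tau$ is fixed on the fiber. The fiber is therefore cut out of $X\times\mathbb C^m$ by linear equations and by $q$ equations of degrees at most $d_0,\dots,d_{q-1}$. The Bézout inequality gives $J\le d_0\cdots d_{N-1}\deg X$. Summing over the $2^m$ sets $I$ completes the proof. $\square$

### 2.2. Dimension estimates

Fix $n\ge2$, and put $l=n^2+4n+1$.

**Lemma 5.** *Let $G$ be a grid of size $M$. There are an irreducible closed set $X_G$ with $\dim X_G\le l$ and $\deg X_G\le M^{4n}$, a map $\mathcal S_n\to X_G$, and closed sets $V(\mu,\eta)$ for $(\mu,\eta)\in\mathcal Z_G$, such that:*

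*(i) a net fits $(\mu,\eta)$ if and only if its image lies in $V(\mu,\eta)$;*

*(ii) $V(\mu,\eta)$ and $V(\mu,\eta')$ are disjoint if $\eta\ne\eta'$;*

*(iii) for irreducible closed $X\subseteq X_G$ and $r\ge1$, the components of $X\cap V(\mu,\eta)$ of codimension $r$ in $X$ have total degree at most $(24n^2)^{n+1+r}\deg X$.*

**Proof.** As in [21], put $\rho=\sigma(Ax+Bu)$. Then

$$\dot\rho_j=(1-\rho_j^2)(A_j\rho+b_j\dot u),\qquad \dot y=C\rho, \tag{8}$$

where $A_j$ is the $j$th row of $A$ and $b_j$ is the $j$th entry of $B$. Write $G=\{u_0+iu_1:0\le i<M\}$, and send a net to

$$\lambda=\big(A,\ B,\ C,\ C\xi,\ (\sigma(A\xi+B(u_0+iu_1)))_{0\le i<M}\big).$$

The $M$ activations of neuron $j$ in this list have the form $(\alpha\beta^i-1)/(\alpha\beta^i+1)$, with $\alpha=\exp(2A_j\xi+2b_ju_0)$ and $\beta=\exp(2b_ju_1)$. Let $S\subseteq\mathbb C^M$ be the closure of the image of this rational map of $(\alpha,\beta)$. It is irreducible, of dimension at most 2. Over a common denominator, the map is given by polynomials of degree at most $M(M+1)/2\le M^2$. Pulling back a generic linear section and applying the Bézout inequality gives $\deg S\le M^4$. Take $X_G=\mathbb C^{n^2+2n+1}\times S^n$.

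Given $(\mu,\eta)\in\mathcal Z_k\cap\mathcal Z_G$, substitute $u=\sum\mu_it^i/i!$ in (8). The result is a system (3) with $z=(\rho,y)$, $m=n+1$ and $e=4$, whose initial state is a list of coordinates of $\lambda$. Put $h=y-\sum\eta_it^i/i!$ and $V(\mu,\eta)=V_{k+1}$. Properties (i) and (ii) are immediate.

For (iii), we may assume $r\le l$, so that $m+r\le4n^2$. Then $d_i=1+3i\le12n^2$ for $i<m+r$, and Theorem 4 applies. $\square$

Put $\Delta=(24n^2)^{n+2}$, so that the bound in (iii) is at most $\Delta^r\deg X$. For closed $X\subseteq X_G$ and an integer $s\ge1$, define

$$W_s(X)=\sum_Z(3s\Delta)^{\dim Z}\deg Z,$$

where $Z$ runs over the components of $X$. This weight is subadditive under finite unions, and is a positive integer if $X$ is nonempty. If $X$ is irreducible and not contained in $V=V(\mu,\eta)$, then (iii) gives

$$W_s(X\cap V)\le W_s(X)\sum_{r\ge1}(3s)^{-r}\le\frac{W_s(X)}{2s}. \tag{9}$$

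Moreover,

$$W_s(X_G)\le2^Ds^l,\qquad D:=4n\log M+l\log(3\Delta)=O(n^3\log n+n\log M). \tag{10}$$

A finite set of data points is *shattered* if each of its subsets is the set of points fitted by some net in $\mathcal S_n$. The supremum of the sizes of shattered sets is the *VC dimension*.

**Proposition 6.** *The VC dimension is $O(n^3\log n+n\log M)$ on $\mathcal Z_G$, and $O(n^6)$ on $\mathcal Z$.*

**Proof.** Take $s$ points of $\mathcal Z_G$, with closed sets $V^1,\dots,V^s$. Call $\{i:\lambda\in V^i\}$ the *pattern* of $\lambda$. Following the cell count of [13], we show by induction on dimension that an irreducible closed $X\subseteq X_G$ has at most $W_s(X)$ patterns.

This is clear for a point. In general, the points of $X$ that lie in no proper intersection $X\cap V^i$ share one pattern. By induction and (9), the remaining points have at most $W_s(X)/2$ patterns. Since $W_s(X)\ge2$ in positive dimension, the claim follows.

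If the data points are shattered, (10) gives $s\le D+l\log s$. As $\log s\le s/(2l)+\log(2l)$, we obtain $s\le2D+2l\log(2l)$. This proves the first assertion.

For the second we use the Karpinski–Macintyre bound [15], in the form given by [21, Lemma 6]. Let $\varphi(\theta,w)\ge0$, with $\theta\in\mathbb R^{l'}$, be a polynomial of degree less than $q$ in $\theta$, $w$ and $\sigma(R_1),\dots,\sigma(R_n)$, where the $R_j$ are polynomials of degree at most 2 in $(\theta,w)$. Then the sets $\{w:\varphi(\theta,w)>0\}$ form a class of VC dimension

$$O\big((l'n)^2+l'n\log(l'q)\big), \tag{11}$$

whatever the dimension of $w$.

Given any $(\mu,\eta)\in\mathcal Z$, apply Lemma 5 with $G=\{\mu_0\}$. In that case $X_G$ is the whole space $\mathbb C^{n^2+3n+1}$, and (iii) gives

$$\deg V(\mu,\eta)\le q_0:=(l+1)(24n^2)^{4n^2}.$$

Sum the squared moduli of defining polynomials of degree at most $q_0$. This gives a real polynomial $Q$ of degree at most $2q_0$ whose real zeros are the real points of $V(\mu,\eta)$. A net fails to fit $(\mu,\eta)$ exactly when

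$$Q\big(A,B,C,C\xi,\sigma(A\xi+B\mu_0)\big)^2>0 .$$

Let $\theta=(A,B,C,\xi)$, and let $w$ consist of $\mu_0$ and the coefficients of $Q$. A shattered set of data points yields a shattered set of vectors $w$ of the same size. Now (11) applies with $l'=n^2+3n$ and $\log q=O(n^2\log n)$, and gives $O(n^6)$. $\square$

### 2.3. Proofs of Theorems 1 and 2

We use the following result of Blumer, Ehrenfeucht, Haussler and Warmuth [4]. For a well-behaved class of measurable sets of VC dimension at most $d$, a sample of size

$$s\ge\max\Big\{\frac4\varepsilon\log\frac2\delta,\ \frac{8d}\varepsilon\log\frac{13}\varepsilon\Big\}$$

meets, with probability at least $1-\delta$, every member of measure greater than $\varepsilon$. Apply this to the sets of data points that a net fails to fit. The measurability hypothesis holds because fitting is a Borel relation between a Euclidean parameter space and the standard Borel space $\mathcal Z$. Proposition 6 now gives Theorem 1.

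For Theorem 2 we use a weighted version of the halving algorithm [17]. The predictor keeps a closed set $X$ containing the image of the plant, starting with $X_G$. Given $\mu$, it guesses a value $\hat\eta$ that maximizes the bounded integer $W_1(X\cap V(\mu,\hat\eta))$. If the true value is $\eta\ne\hat\eta$, it replaces $X$ by $X\cap V(\mu,\eta)$.

In that event, each component $Z$ of $X$ satisfies

$$W_1(Z\cap V(\mu,\eta))+W_1(Z\cap V(\mu,\hat\eta))\le W_1(Z).$$

Indeed, if $Z$ lies in one of the two sets, it misses the other by Lemma 5(ii). Otherwise (9) applies to both. Sum over $Z$ and use the choice of $\hat\eta$: each mistake at least halves $W_1(X)$. Since $X$ never becomes empty, (10) shows that there are at most $D$ mistakes. $\square$

**Remark 7.** For finite $k$, the set $V(\mu,\eta)$ is defined by polynomials of degree at most $3k$ [21, Lemma 4]. The ordinary Bézout theorem, which is the case $m=0$ of Theorem 4, therefore allows $\Delta=3k$ in the argument above. For $G=\{0\}$ this gives $O(n^2\log k)$ mistakes, matching Theorem 3(a) when $n^4\le k\le2^n$.

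### 2.4. Computing with leading coefficients

Sigmoidal networks can approximate products by finite differences, a device used for lower bounds in [16]. Approximation is not enough here, since an exact measurement of the approximation error could reveal the weights. We instead compute exactly in the leading Taylor coefficient, and arrange that all errors occur beyond order $k$.

**Lemma 8.** *There is an absolute constant $c_0\ge3$ with the following property. Let $q$ be a power of 2 and $b$ a positive integer, and suppose that*

$$n\ge c_0(q+b),\qquad 100\,bq^22^b\le k<\infty .$$

*Then there are distinct $\mu^{ij}\in\mathbb R^k$, for $1\le i\le q^2$ and $1\le j\le b$, with $\mu^{ij}_0=0$, such that the following holds. For all $\zeta_1,\dots,\zeta_{q^2}\in\mathbb C^*$, all integers $E_1,\dots,E_b\in[0,2^b)$, and every real-linear map $\ell:\mathbb C\to\mathbb R$, some net in $\mathcal S_n$ satisfies*

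$$Y_{k,\Sigma,\xi}(\mu^{ij})=\big(0,\dots,0,\ell(\zeta_i^{E_j})\big)\quad\text{for all }i,j.$$

**Proof.** *Signals.* One neuron has derivative zero and initial state 1, and supplies biases. All others start at 0, and a *signal* is a linear combination of their states. The function $t$ is a signal, obtained from a neuron with derivative $\sigma(1)$.

If each of $f,g$ is a signal or the input, then one and three further neurons, respectively, provide the signals

$$\mathcal I f=\int_0^t\sigma(f),\qquad
\Pi(f,g)=\frac1{\sigma''(1)}\int_0^t\big[\sigma(1+f+g)-\sigma(1+f)-\sigma(1+g)+\sigma(1)\big].$$

Here $\sigma''(1)\ne0$. With $\beta=\sigma'''(1)/(2\sigma''(1))$, Taylor expansion gives

$$\frac d{dt}\mathcal If=f+O(f^3),\qquad \frac d{dt}\Pi(f,g)=fg\big(1+\beta(f+g)+O(f^2+g^2)\big). \tag{12}$$

Say that a signal *carries $\gamma$ at level $p\ge2$* if it equals $\gamma t^{p-1}+O(t^p)$. We allow $\gamma=0$. If $f$ and $g$ carry $\gamma$ and $\gamma'$ at levels $p$ and $p'$, then:

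- $p\,\mathcal If$ carries $\gamma$ at level $p+1$;
- $(p+p'-1)\Pi(f,g)$ carries $\gamma\gamma'$ at level $p+p'$.

Starting from $t$, we can thus carry 1 at any level $p\ge2$ with $O(\log p)$ neurons.

*Reading the input.* Take $u=t^K+\theta t^{K+1}$, where $K\ge2$ will be fixed at the end. By (12),

$$\Pi(t,u)=\frac{t^{K+2}}{K+2}+\frac{(\theta+\beta)t^{K+3}}{K+3}+O(t^{K+4}),$$

$$(K+1)\,\mathcal I^2u=\frac{t^{K+2}}{K+2}+\frac{(K+1)\theta\,t^{K+3}}{(K+2)(K+3)}+O(t^{K+4}).$$

A fixed multiple of the difference carries $\nu=\theta+(K+2)\beta$ at level $K+4$. A fixed multiple of $\mathcal I^3u$ carries 1 at the same level. By choosing $\theta$, the input can supply any real number $\nu$.

*Blocks.* A *block of height $\alpha$* is a linear space of signals carrying numbers at level $\alpha(K+4)$, one of which carries 1. We have just built a block of height 1 that carries $\nu$. From two blocks of heights $\alpha$ and $\alpha'$, possibly the same block, we can build one of height $\alpha+\alpha'$ that carries any $p$ chosen products with one factor from each. This costs $3(p+1)$ neurons. Linear combinations within a block cost nothing, and complex numbers are handled as pairs of reals.

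In particular, suppose that a block of height $\alpha$ carries $\chi$, and let $p$ be a power of 2. Repeated doubling gives a block of height $p\alpha$ that carries all of $1,\chi,\dots,\chi^p$, at cost $O(p)$.

*Decoding $i$ and $j$.* Let $Q=2q^2$, and let $Q'$ be the least power of 3 with $Q'\ge2b$, so that $Q'<6b$. Choose an integer $N_{ij}$ congruent to $i$ modulo $Q$ and to $j$ modulo $Q'$. Let $\mu^{ij}$ be the vector of derivatives of the input that supplies

$$\nu=\cos\frac{2\pi N_{ij}}{QQ'} .$$

Iterating the triple-angle formula gives a block of height $Q'$ carrying $\chi_i=\cos(2\pi i/Q)$. Iterating the double-angle formula gives a block of height $Q$ carrying $\chi'_j=\cos(2\pi j/Q')$. The cost is $O(\log(QQ'))$. The $\chi_i$ are distinct, and so are the $\chi'_j$.

*Looking up $\zeta_i$ and $E_j$.* By interpolation, $\zeta_i$ is the value at $\chi_i$ of one complex polynomial of degree less than $q^2$. Following Paterson and Stockmeyer [20], write it as $\sum_{a<q}\chi^{qa}P_a(\chi)$ with $\deg P_a<q$. Compute the first $q$ powers of $\chi_i$, then the first $q$ powers of $\chi_i^q$, and then the $q$ products. This costs $O(q)$ neurons and yields a block carrying $\zeta_i$, of height

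$$\alpha_1=(q^2+q)Q'\le12bq^2 .$$

Similarly, $O(b)$ neurons yield a block of height $\alpha_2\le2bQ=4bq^2$ carrying the first $b$ powers of $\chi'_j$. By interpolation, it carries every real function of $j$. In particular it carries the binary digits $E_{j,0},\dots,E_{j,b-1}$ of $E_j$.

*Exponentiation.* Repeated squaring gives blocks of heights $2^a\alpha_1$ carrying $\zeta_i^{2^a}$, for $a<b$. We have

$$\zeta_i^{E_j}=\prod_{a<b}\big(E_{j,a}\cdot\zeta_i^{2^a}+(1-E_{j,a})\cdot1\big).$$

The $a$th factor is obtained at height $2^a\alpha_1+\alpha_2$ with $O(1)$ neurons. Thus $O(b)$ neurons give a block carrying $\ell(\zeta_i^{E_j})$, of height

$$\alpha=(2^b-1)\alpha_1+b\alpha_2\le16\,bq^22^b .$$

This height depends only on $q$ and $b$.

*Reaching order $k$.* Since $k\ge6\alpha+1$, we may define $K\ge2$ by $K+4=\lfloor(k-1)/\alpha\rfloor$. The number $p=k+1-\alpha(K+4)$ lies between 2 and $\alpha+1$. Multiply the result of the computation by a signal that carries 1 at level $p$, at cost $O(\log\alpha)$. We obtain the signal $\ell(\zeta_i^{E_j})t^k+O(t^{k+1})$. Divide it by $k!$ to get the output.

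No weight depends on which input $\mu^{ij}$ is applied. The inputs have degree $K+1<k$, and $\nu$ determines $(i,j)$, so the $\mu^{ij}$ are distinct. We have used $O(q+b)$ neurons, and idle ones bring the number up to $n$. $\square$

### 2.5. Proof of Theorem 3

Let $q$ be the largest power of 2 not exceeding $n/(2c_0)$, and let $b=\lfloor\kappa/(2c_0)\rfloor$. For large $n_0$ we have $q\ge n/(4c_0)$ and $b\ge\kappa/(4c_0)\ge2$. Also $c_0(q+b)\le n$, $100bq^2\le n^3\le k^{3/4}$, and $2^b\le k^{1/6}$. Hence Lemma 8 applies.

(a) Let the $\zeta_i$ range over the $2^b$th roots of unity, choose $\ell$ injective on these roots, and put $E_j=2^{b-j}$. Then $\zeta_i^{E_1}$ is a square root of 1, and $\zeta_i^{E_j}$ is a square root of $\zeta_i^{E_{j-1}}$ for $j>1$. Every sequence of choices of square roots arises from some $\zeta_i$.

For each $i$, the adversary presents $\mu^{i1},\dots,\mu^{ib}$ in order, and each time chooses a square root that makes the prediction wrong. This forces $q^2b$ mistakes. By Lemma 8, all the answers come from one net.

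(b) Let $p_1,\dots,p_r$ be the longest initial segment of the primes with product at most $2^b$. Then $r\le b$, and Chebyshev's estimates give $r=\Omega(b/\log b)$. For $j\le r$, choose $E_j\in[0,2^b)$ congruent to 1 modulo $p_j$ and to 0 modulo the other $r-1$ primes. Put $E_j=0$ for $j>r$. For an array of bits $\omega\in\{0,1\}^{q^2\times r}$, let

$$\zeta_i=\exp\Big(2\pi\sqrt{-1}\sum_{j\le r}\frac{\omega_{ij}}{p_j}\Big),\qquad\text{so that}\qquad
\zeta_i^{E_j}=\exp\Big(2\pi\sqrt{-1}\,\frac{\omega_{ij}}{p_j}\Big)\quad(j\le r).$$

The entire response to $\mu^{ij}$ now depends only on the bit $\omega_{ij}$. Take for $\ell$ a multiple of the real part so large that the two possible responses are always at distance at least 2.

A prediction determines a guess for $\omega_{ij}$, by choosing the nearer response. A wrong guess means that the loss (2) is at least $1/2$. The procedure in the theorem therefore learns all binary functions on $q^2r$ points with error at most $2\varepsilon$.

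By [7], learning a class of VC dimension $d\ge2$ to error $\varepsilon'\le1/8$ with probability $0.99$ requires at least $(d-1)/(32\varepsilon')$ examples. Hence $s\ge(q^2r-1)/(64\varepsilon)$, which proves (b). $\square$

## 3. Some remarks

Some gaps remain. For unrestricted $u(0)$, our bounds place the exponent of $n$ only between 3 and 6. The lower bounds cover all large finite $k$, but not $k=\infty$. Nothing is claimed about the cost of finding a fit or running the predictor.

The factor $\log n$ in the upper bounds is tied to a classical problem. Suppose that a polynomial $R$ has leading term $\gamma t^p$, with $p\ge1$, along a solution of an autonomous polynomial system $\dot z=F(z)$. For the system $\dot z=\lambda F(z)$ and the function $h=R-\gamma t^p$, the set $V_{p+1}$ consists of the $p$th roots of unity. Theorem 4 therefore bounds the multiplicity $p$. For fixed degrees the bound is $m^{O(m)}$, as in [2, 9], and replacing it by $2^{O(m)}$ would improve those estimates as well.

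### 3.1. More general models

Consider any system with $l$ parameters and $m\ge1$ states whose dynamics and output are polynomials of degree at most $e$ in the parameters and states, and whose initial state is affine in the parameters. The coefficients may depend smoothly, in any way, on time and on any number of inputs.

Theorem 4 gives (9) with $\Delta=(2e(l+m))^{m+1}$. The same counting arguments bound both the VC dimension and the number of mistakes by

$$O\big(lm\log(e(l+m))\big),$$

uniformly in $k$. This is a distribution-free counterpart, for polynomial systems, of the generic result in [22].

### 3.2. Inexact fits

Suppose that accuracy is measured by order of contact. Let $o$ be the supremum of the $j$ for which a net fits the truncation of a data point to $\mathcal Z_j$, with $o=0$ if there is none, and use $2^{-o}$ as the loss. Comparing this loss with a threshold is either trivial or amounts to testing the fit of one truncation. Its pseudo-dimension is therefore bounded by Proposition 6. By Haussler's theorem [12], as stated in [21, Proposition 8],

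$$O\big(\varepsilon^{-2}(d\log(1/\varepsilon)+\log(1/\delta))\big)$$

examples make the empirical and expected losses uniformly $\varepsilon$-close with probability at least $1-\delta$. Here $d$ is as in Theorem 1, and no net need fit the data.

The loss (2) behaves differently, already for one neuron. The following example adapts the discrete-time argument of Dasgupta and Sontag [6]. Consider

$$\dot x=\sigma(Rax+\theta u),\qquad y=R^{1-k}x/\theta,\qquad x(0)=0,$$

with $u^{(i)}(0)=R^iw_i$ and $w_0=0$. As $\theta\to0$,

$$y^{(j)}(0)\to R^{j-k}\sum_{i<j}w_ia^{j-1-i}.$$

For $j<k$ this tends to zero as $R\to\infty$. For $j=k$ it is an arbitrary polynomial in $a$ of degree at most $k-2$.

Put $p=\lfloor\log(k-1)\rfloor$, and fix $0<\gamma\le1/10$. Interpolate the binary digits of $a\in\{0,\dots,2^p-1\}$, take $R$ large, and then take $\theta$ small. We obtain $p$ inputs such that the response to the $i$th is within $\gamma$ of $(0,\dots,0,a_i)$, where $a_i$ is the $i$th digit of $a$.

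Let the plant have zero output, and draw these inputs uniformly. Given at most $p/2$ examples, choose $a$ with digit 0 at the inputs seen and 1 at the others. The resulting net has training loss at most $\gamma^2$ and expected loss greater than $1/5$. So however small the positive tolerance, at least order $\log k$ examples are needed before every net within that tolerance can be trusted.

### 3.3. Discrete time

Theorem 4 fails for difference equations. Take $z^+=\lambda z+u$ and $y=vz$, with $z(0)=0$, where the second input $v$ vanishes before time $k$. The parameters consistent with the output record up to time $k$ can be the roots of any polynomial of degree less than $k$.

Hanneke, Mehalel and Moran [10] obtain sample bounds independent of length for autoregressive models when every intermediate token is observed. In the example, by contrast, the state is hidden until the last step. In continuous time this device is unavailable, because a nonzero power series $v$ can be cancelled from $y=vz$, and Theorem 4 needs no observability assumption.
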